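\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Outlier Expulsion and Edge Laws of the Generalized Dyson Motion with Positive Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Dyson motion of Bousseyroux and Bouchaud adds Wigner noise and random rank-one jumps to a fixed matrix, and ties the expulsion of an outlier to a large ``velocity'' of the spectral edge. We study the top of the spectrum at a fixed time, in the real and complex cases, for Gaussian jump vectors and given positive jump sizes. Nothing else is assumed about the initial matrix, the sizes or the dimension. We prove that the standard deviation of the largest eigenvalue is, up to universal constants, the $\ell^3$ norm of a list of velocities, one for each jump and one for each initial eigenvalue. We then determine all the possible limit laws. The top eigenvalues, centred at the free edge and divided by this norm, converge jointly to the Airy process if and only if the largest velocity is negligible against the norm. Gaussian sample covariance matrices with an arbitrary population covariance are a special case.
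\end{abstract}

\maketitle

Sums of independent random variables have a complete limit theory. The size of the fluctuations is an $\ell^2$ norm, the limit is Gaussian when no term stands out, and all the other limits are known. The largest eigenvalue of a sum of free random matrices is understood case by case instead. It has Tracy--Widom fluctuations \cite{TW} at a regular edge, Gaussian fluctuations when it is an isolated outlier, and a crossover law when a few outliers are about to detach \cite{BBP}.

A dynamical view of this problem was proposed by Bousseyroux and Bouchaud \cite{BB}. They describe free convolution by a motion of the eigenvalues with $n$-body forces. For a matrix driven by Wigner noise and rank-one jumps of size $\eta$, they find that the edge moves with the average of the velocity $\eta/(1-\eta\mathfrak g)$, where $\mathfrak g$ is the Stieltjes transform at the edge. They associate the expulsion of an outlier with the divergence of this velocity, and leave its detailed study open.

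The rigorous results closest to this question separate the regular and the singular situations by hypothesis. The Tracy--Widom law is known at uniformly regular edges of covariance matrices \cite{Johnstone,ElKaroui,LS,KY,Yang,ChenLyu} and of free sums \cite{JiPark}; see \cite{HXX} for the dynamics at such edges. Finitely many critical outliers above a white background are treated in \cite{BBP,BV}. In the complex case, determinantal formulas allow their number to grow \cite{Peche,BP,Dimitrov}. Edges at which the weights accumulate are studied in \cite{KLP,BBCR}. Sharp non-asymptotic bounds are known for the classical ensembles \cite{LR}, while the concentration inequalities for a general covariance \cite{KL} do not reach the Tracy--Widom scale.

Our purpose is to show that the velocities of \cite{BB} give a limit theory which needs no regularity hypothesis. We work over $\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), with the $N\times N$ matrix
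\begin{equation}\label{model}
M=A+\sigma W+\sum_{a=1}^k\eta_a\,x_ax_a^* .
\end{equation}
Here $A$ is deterministic and self-adjoint, with eigenvalues $\alpha_i$. The matrix $W$ is GOE or GUE, with $\E|W_{ij}|^2=1$ for $i\ne j$. The $x_a$ are standard Gaussian vectors, $\E x_ax_a^*=I$, and $W,x_1,\dots,x_k$ are independent. The numbers $\eta_a>0$ and $\sigma\ge0$ are deterministic, and $\sigma+k>0$. This is the process of \cite{BB} at a fixed time, conditioned on its jump sizes $N\eta_a$, with Gaussian instead of spherical vectors. Spherical vectors are discussed below. The eigenvalues of $M$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=-\infty$ for $j>N$.

For a self-adjoint $B$, let $K_B$ be the inverse function of $g_B(x)=\tr(x-B)^{-1}$ to the right of the spectrum. Adding the R-transforms of the terms of Eq.~\eqref{model} gives
\begin{equation}
K(\gamma)=K_A(\gamma)+\sigma^2\gamma+\sum_a\frac{\eta_a}{1-\eta_a\gamma}.
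\end{equation}
This function is strictly convex on $(0,1/\max_a\eta_a)$ and diverges at both ends. Let $\gamma_*$ be its minimizer. Then $\lambda_+=K(\gamma_*)$ is the edge predicted by free convolution. We define the \emph{velocities}
\begin{equation}\label{velocities}
v_a=\frac{\eta_a}{1-\eta_a\gamma_*},\qquad w_i=\frac{\tau}{K_A(\gamma_*)-\alpha_i},
\end{equation}
where $\tau=\sigma^2+|v|_2^2$ and $|\cdot|_p$ is the $\ell^p$ norm. Up to a factor $N$, the $v_a$ are the velocities of \cite{BB}. The $w_i$ play the same role for the initial matrix. The equation $K'(\gamma_*)=0$ reads $|w|_2^2=\tau$. The relevant scale is $\Delta$, where
\begin{equation}
\Delta^3=\sum_av_a^3+\sum_iw_i^3=\tfrac12K''(\gamma_*).
\end{equation}

\begin{theorem}\label{thm1}
There are universal constants $c,C_p>0$ such that every matrix \eqref{model} satisfies, for all $p\ge1$,
\begin{equation}\label{sharp}
\E|\lambda_1-\lambda_+|^p\le C_p\Delta^p,\qquad \Var\lambda_1\ge c\,\Delta^2 .
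\end{equation}
\end{theorem}

Thus one formula gives the order of the fluctuations before, during and after an expulsion, in every dimension. The proof also places the largest zero of $e^{-\sigma^2\partial^2/2}\prod_a(1-\eta_a\partial)\det(z-A)$ within $C\Delta$ of $\lambda_+$. This polynomial is the finite free convolution of \cite{MSS}, where the bound from above was obtained. It is also the endpoint of the deterministic motion of \cite{BB}, read as an equation for the characteristic polynomial $P$, since the $n$-body force is a multiple of $P^{(n)}(\lambda_i)/P'(\lambda_i)$. That motion therefore predicts $\lambda_1$ to within a bounded number of standard deviations.

The limit laws are built from the following finite ensembles. Take finite lists $v,w$ of positive numbers, not both empty, and $\max(|v|_2^2,|w|_2^2)\le\tau\le\infty$. Put
\begin{gather*}
d_v=1-|v|_2^2/\tau,\qquad d_w=1-|w|_2^2/\tau,\\
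\vartheta=|v|_2^2+|w|_2^2-|v|_2^2|w|_2^2/\tau,\\
P_i=z+|v|_1+d_v|w|_1+\vartheta/w_i,\\
Q_a=d_w(z+|v|_1)+|w|_1+\vartheta/v_a .
\end{gather*}
Cut a GOE or GUE matrix into blocks indexed by $w$ and $v$. Let $\cZ(v,w,\tau)$ be the decreasing list of the zeros of $\det\cH(z)$, continued by $-\infty$, where
\begin{equation}\label{pencil}
\cH=\diag(P,Q)-\sqrt\vartheta
\begin{pmatrix}\sqrt{d_v}\,W_{11}&W_{12}\\ W_{21}&\sqrt{d_w}\,W_{22}\end{pmatrix}.
\end{equation}
For $\tau=\infty$ only the merged list $\theta=v\cup w$ matters, and $\cZ$ is the spectrum of
\begin{equation}\label{merged}
|\theta|_2\,W-|\theta|_2^2\diag(1/\theta_j)-|\theta|_1 .
\end{equation}

Now consider any sequence of matrices \eqref{model} with the same $\beta$, rescaled so that $\Delta=1$. Sort $v$ and $w$ decreasingly and pad them with zeros. We say that $(v,w,\tau)$ converges to $(\bar v,\bar w,\bar\tau)$ if each entry converges and $\tau\to\bar\tau\in[\frac12,\infty]$. Every sequence has a convergent subsequence.

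\begin{theorem}\label{thm2}
(i) If $(v,w,\tau)\to(\bar v,\bar w,\bar\tau)$, then $(\lambda_j-\lambda_+)_{j\ge1}$ converges in law in $[-\infty,\infty)^{\mathbb N}$. The limit $\cZ(\bar v,\bar w,\bar\tau)$ depends only on this triple and on $\beta$. It is also the limit of the ensembles \eqref{pencil} along any finite triples with $|v|_3^3+|w|_3^3=1$ that converge to $(\bar v,\bar w,\bar\tau)$. If $\bar\tau=\infty$, it depends on the triple only through $\theta=\bar v\cup\bar w$.

(ii) The triples that occur are those with $\bar\tau=\infty$ and $|\theta|_3\le1$, and those with $\max(|\bar v|_2^2,|\bar w|_2^2)\le\bar\tau<\infty$ and $|\theta|_3=1$.

(iii) The non-degenerate limit laws of $\lambda_1$, under arbitrary deterministic centring and positive scaling, are exactly the laws of the top points of these limits, up to increasing affine maps.
\end{theorem}

The known laws are points of this family. The list $\theta=(1,0,\dots)$ is a Gaussian outlier. Taking $n$ entries equal to $n^{-1/3}$ in Eq.~\eqref{merged} gives $n^{1/6}(W-2\sqrt n)$, so $\theta=0$ is the Airy$_\beta$ process. A finite list with $|\theta|_3<1$ is a critical finite-rank deformation, as in \cite{BBP,BV}. The rest of the unit ball of $\ell^3$ describes several or infinitely many interacting outliers. For $\bar\tau<\infty$, the outliers expelled by the jumps and those inherited from $A$ remain two distinct species, coupled as in Eq.~\eqref{pencil}.

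The next result is the analogue of the Lindeberg--Feller theorem.

\begin{theorem}\label{thm3}
Along a sequence of matrices \eqref{model}, $((\lambda_j-\lambda_+)/\Delta)_{j\ge1}$ converges in law to the Airy$_\beta$ process if and only if
\begin{equation}\label{lindeberg}
\max\big(\max_av_a,\ \max_iw_i\big)/\Delta\longrightarrow0 .
\end{equation}
\end{theorem}

This gives a precise meaning to the divergence found in \cite{BB}. At finite size no velocity is infinite, because $\gamma_*$ adjusts to the jumps. The edge leaves the Airy class exactly when one velocity becomes comparable to the $\ell^3$ norm of all of them.

As an example, take $A=0$ and $\sigma=0$. The non-zero eigenvalues of $M$ are then those of $\sum_{i\le N}y_iy_i^*$, where the $y_i$ are independent centred Gaussian samples whose covariance has eigenvalues $\eta_a$. With $\rho_a=\eta_a\gamma_*/(1-\eta_a\gamma_*)$ one has $\sum_a\rho_a^2=N$, and for every population covariance
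\begin{equation}
\Var\lambda_1\asymp\gamma_*^{-2}\Big(N+\sum_a\rho_a^3\Big)^{2/3}.
\end{equation}
Condition \eqref{lindeberg} says that $N\to\infty$ and $\max_a\rho_a^3=o(N+\sum_a\rho_a^3)$. By comparison, the hypotheses of \cite{ElKaroui,LS} include $\max_a\rho_a=O(1)$ and $k\asymp N$.

Part of the theory extends to the spherical vectors of \cite{BB}. If the $x_a$ are uniform on the sphere of radius $\sqrt N$, the first bound in Eq.~\eqref{sharp} still holds, and so does Theorem \ref{thm2}(i) when $\bar\tau=\infty$. In particular, condition \eqref{lindeberg} is sufficient for the Airy limit (SI-6).

The proofs use the jumps in two ways. First we add them one by one and follow $K_M(\gamma)$ at a fixed $\gamma$, that is, along a characteristic of the Burgers equation of \cite{BB}. This is the barrier of \cite{BSS}, which was applied to random vectors in \cite{SV}. We follow it together with its first two derivatives. The estimates for these three quantities close, and they lose no logarithm (SI-1 and SI-2).

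Second, the jumps commute, so any group of them can be applied last. A group of small velocities $\epsilon$ then acts only through $\sum\epsilon^2$ and $\sum\epsilon^3$, up to an error that does not depend on the rest of the matrix (SI-3). Repeated exchanges lead to the finite ensembles (SI-4). This is a form of Lindeberg's method; a continuous deformation of the population was used at regular edges in \cite{LS}. Encoding the edge by a Pick function follows \cite{HZ,BH}, and the conversion of small jumps into Wigner noise is familiar from \cite{OV}. The lower bound on the variance and the necessity of \eqref{lindeberg} come from the right tail of $\lambda_1$ (SI-5).

To summarize, the velocities determine the order of the fluctuations of the largest eigenvalue of \eqref{model}, all its limit laws, and the exact range of Airy statistics. Several questions are not settled here. We do not treat negative jumps, which can create hard edges, or joint laws at several times. We do not determine which triples give the same law. Finally, the necessity in Theorem \ref{thm3} concerns the joint law of the top eigenvalues, and is not proved for the law of $\lambda_1$ alone.

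\clearpage
\onecolumngrid

\section{Supplementary Information}

The constants $c,C$ are universal unless they carry a subscript. For a self-adjoint $B$ and a real $x>\lambda_1(B)$, write $m_j=\tr(x-B)^{-j}$. At $x=K_B(\gamma)$,
\begin{equation}\label{mj}
K_B'=-1/m_2,\qquad K_B''=2m_3/m_2^3,\qquad m_3^{-1/3}\le x-\lambda_1(B)\le m_2/m_3 .
\end{equation}

\subsection{SI-1: Motion along a characteristic}

In SI-1 and SI-2 we use only that the $x_a$ are independent, that $\E x_ax_a^*=I$, and that
\begin{equation}\label{HW}
\|x_a^*Qx_a-\tr Q\|_{L^p}\le C_p\|Q\|_{\rm HS}
\end{equation}
for all $p$ and all deterministic $Q$. Gaussian and spherical vectors have these properties.

\begin{lemma}\label{flow}
Let $\sigma=0$ and $0<\gamma<\gamma_*$, and scale $M$ so that $K''(\gamma)=2$. Put $r_a(\omega)=\eta_a/(1-\eta_a\omega)$, $u_a=r_a(\gamma)$ and
\[
M_n=A+\sum_{a\le n}\eta_ax_ax_a^*,\qquad \bar K_n=K_A+\sum_{a\le n}r_a,\qquad t_n=-\bar K_n'(\gamma)=t_k+\sum_{a>n}u_a^2 .
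\]
Suppose that $t_k\ge1/2$, and let $\cE=\sum_a\big(u_a^3/t_{a-1}+u_a^2/t_{a-1}^{3/2}\big)$. For every $p\geq1$, with probability at least $1-C_p\cE^p$,
\begin{equation}\label{track}
|K_{M_n}^{(j)}(\gamma)-\bar K_n^{(j)}(\gamma)|\le1/4\qquad(j=0,1,2,\quad 0\le n\le k).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\cE\le1$. Since $K_A''>0$, we have $\sum u_a^3\le1$ and $\bar K_n''(\gamma)\le2$. Condition on $M_{a-1}$, and suppose that \eqref{track} holds for $n=a-1$. Write $F=K_{M_{a-1}}$, $F^+=K_{M_a}$, $u=u_a$ and $r(\omega)=r_a(\omega)=u/(1-u(\omega-\gamma))$. The number $T=-F'(\gamma)$ is at least $1/4$, and is within a factor $2$ of $t_{a-1}$.

Let $y_i/T$ be the eigenvalues of $(F(\gamma)-M_{a-1})^{-1}$. By Eq.~\eqref{mj}, $\sum y_i^2=T$ and $\sum y_i^3\le2$, and so
\[
g_{M_{a-1}}(F(\gamma)+T\xi)=\gamma-\xi+\frac1T\sum_i\frac{y_i^3\xi^2}{1+y_i\xi}.
\]
Inverting this function, we find a universal $\varrho\le1/20$ such that $F(\omega)=F(\gamma)+T\xi(\omega)$ is holomorphic for $|\omega-\gamma|\le5\varrho$, with $|\xi|\le1/4$, $|F'|\asymp T$ and $|F''|\le C$. On this disc define
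\[
\nu(\omega)=x_a^*(F(\omega)-M_{a-1})^{-1}x_a-\omega .
\]
It has mean zero. The resolvent has Hilbert--Schmidt norm $O(T^{-1/2})$, and its derivative in $\omega$ has Hilbert--Schmidt norm $O(T^{-1}(\sum y_i^4)^{1/2})=O(1/T)$. By Eq.~\eqref{HW} and Cauchy's formula, all moments of
\[
\Xi=1+\sup_{|\omega-\gamma|\le4\varrho}\big(\sqrt T|\nu|+T|\nu'|+T|\nu''|\big)
\]
are universally bounded. Call the step \emph{good} if $u\Xi\le c\sqrt T$, with $c$ small. This fails with probability at most $C_p(u/\sqrt T)^{3p}$.

Put $\rho(\omega)=(1+\nu'(\omega))\,r(\omega+\nu(\omega))$. The logarithmic derivative of the rank-one determinant formula gives
\[
g_{M_a}(F(\omega))=\omega-\rho(\omega)/F'(\omega).
\]
At a good step, on the disc of radius $4\varrho$,
\[
|\rho|\le Cu\Xi,\qquad |\rho'|\le C\Xi^2\Big(u^2+\frac uT\Big),\qquad
|\rho-r-(r\nu)'|\le C\Xi^3\Big(\frac{u^3}T+\frac{u^2}{T^{3/2}}\Big).
\]
In particular $|\rho/F'|<\varrho$. By Rouch\'e's theorem, every $\omega^+$ with $|\omega^+-\gamma|\le2\varrho$ equals $\omega-\rho(\omega)/F'(\omega)$ for a unique $\omega$ with $|\omega-\gamma|<3\varrho$. If $\omega^+$ is real, so is $\omega$. Then $\eta_a(\omega+\nu)<1$, so $F(\omega)$ lies to the right of the spectrum of $M_a$. Hence $F^+(\omega^+)=F(\omega)$, and this continues $F^+$ to the disc of radius $2\varrho$.

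Taylor's formula gives $F(\omega)-F(\omega^+)=\rho(\omega)+O(|\omega-\omega^+|^2)$, and $|\omega-\omega^+|\le Cu\Xi/T$. With the bounds above we obtain, on that disc,
\begin{equation}\label{onestep}
F^+=F+r+(r\nu)'+O\Big(\Xi^3\big(u^3/T+u^2/T^{3/2}\big)\Big).
\end{equation}
By Cauchy's formula, Eq.~\eqref{onestep} can be differentiated twice at $\gamma$.

Now sum over $a$, and stop after the first step that is not good or at which \eqref{track} fails. The probability of meeting a step that is not good is at most $C_p\sum_a(u_a^3/t_{a-1}^{3/2})^p\le C_p\cE^p$. The terms $(r\nu)^{(j+1)}(\gamma)$ are martingale differences bounded by $C\Xi(u/T+u^2/\sqrt T)$. By Burkholder's inequality, the maximum of their partial sums has $L^{2p}$ norm at most $C_p\sqrt\cE$. The remainders add up to at most $C_p\cE$ in $L^{2p}$. Markov's inequality completes the proof.
\end{proof}

\subsection{SI-2: The upper bound and tightness}

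Let $\cP$ be the space of holomorphic functions $g$ on the upper half-plane with $\im g\le0$, with locally uniform convergence. Let $\cP^\circ$ be the subset where $\im g<0$. The sets $\{|g(\ii)|\le R\}$ are compact. The \emph{state} of $M$ is the element
\[
g(z)=\tr(\lambda_++z-M)^{-1}-\gamma_*
\]
of $\cP^\circ$.

\begin{lemma}\label{tight}
Let $\Delta=1$. For all $\ell,p\ge1$, $\PP(|\lambda_1-\lambda_+|>C\ell^9)\le C_p\ell^{-p}$. The states of all such matrices form a tight family in $\cP^\circ$. This remains true if a bounded number of jumps is omitted from $M$, with $\lambda_+$ and $\gamma_*$ unchanged.
\end{lemma}

\begin{proof}
We may take $\sigma=0$. Indeed, $\sigma W$ is the limit in law of $\sigma n^{-1/2}\sum_{b\le n}(x_bx_b^*-I)$, the function $K$ and its derivatives converge, and the bounds below pass to the limit. We may also take $\ell$ large. All velocities are at most $1$.

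Define $\gamma=\gamma_*-\ell'$ by $K_A(\gamma)=K_A(\gamma_*)+\tau\ell$, and put $\hat w_i=w_i/(1+\ell w_i)$ and $q=|\hat w|_2^2/\tau\ge(1+\ell)^{-2}$. Then
\begin{equation}\label{ellprime}
\ell'=\frac\ell\tau\sum_iw_i\hat w_i,\qquad \max\Big(\frac12,\ q\ell,\ \ell-\frac{\ell^2}{\tau}\Big)\le\ell'\le\ell,\qquad u_a=\frac{v_a}{1+\ell'v_a}.
\end{equation}
The quantities $t=-K'(\gamma)$ and $D^3=K''(\gamma)/2$ are
\[
t=\frac\tau q-|u|_2^2=\frac1q\sum_i(w_i^2-\hat w_i^2)+\sum_a(v_a^2-u_a^2),\qquad D^3=q^{-3}\sum_i\hat w_i^3+\sum_au_a^3 .
\]
Since $w_i-\hat w_i=\ell w_i\hat w_i$ and $v_a-u_a=\ell'v_au_a$,
\begin{equation}\label{tlower}
t\ge\tau\Big(\frac1q-1\Big),\qquad t\ge\frac1q\sum_i\frac{\ell w_i^3}{1+\ell w_i}+\sum_a\frac{\ell'v_a^3}{1+\ell'v_a}\ge\max\Big(\frac13,\ \ell q^2D^3\Big).
\end{equation}
We also have $t\le2\ell/q\le C\ell^3$ and $(1+\ell)^{-1}\le D\le(1+\ell)^2$. By convexity, $0\le K(\gamma)-\lambda_+\le t\ell'\le C\ell^4$.

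We apply Lemma \ref{flow} to $M/D$, for which $t_k=t/D^2$. If $q\ge\ell^{-1/4}$, Eq.~\eqref{tlower} gives $t^3\ge\ell D^6/3$. Hence $t_k\ge(\ell/3)^{1/3}$, and comparison with an integral gives $\cE\le1/t_k+2/\sqrt{t_k}$. If $q<\ell^{-1/4}$, then $|u|_2^2\le\tau\le2qt$ and $D^3\le(\tau/q)^{3/2}+\tau^{3/2}$. Hence $t_k\ge1/2$ and $\cE\le Cq$. In both cases $\cE\le C\ell^{-1/6}$.

So with probability at least $1-C_p\ell^{-p}$, at the point $x=K_M(\gamma)$,
\begin{equation}\label{good}
|x-\lambda_+|\le C\ell^4,\qquad g_M(x)=\gamma_*-\ell',\qquad \frac1{2t}\le m_2\le\frac2t,\qquad m_3\asymp\frac{D^3}{t^3}.
\end{equation}
By Eq.~\eqref{mj}, $c\ell^{-2}\le x-\lambda_1\le C\ell^9$. This proves the tail bound. With $d=|x-\lambda_+-\ii|$, a termwise comparison gives
\[
|g(\ii)+\ell'|\le d(1+d)\,m_2,\qquad |\im g(\ii)|\ge m_2\big(1+d/(x-\lambda_1)\big)^{-2}.
\]
This proves tightness. If $j$ jumps are omitted, list them last and use \eqref{track} at $n=k-j$. The values of $\bar K_n(\gamma)$ and $t$ change by at most $j$, and the upper bound on $m_3$ persists. Tightness needs nothing more.
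\end{proof}

The first bound in Eq.~\eqref{sharp} follows. With $\nu=0$, a step of Lemma \ref{flow} is the map $P\mapsto(1-\eta_a\partial)P$ on characteristic polynomials. The same proof then gives the statement made after Theorem \ref{thm1}.

Convergence in $\cP$ implies vague convergence of the measures in the Nevanlinna representation. A limit of states therefore has the form
\begin{equation}\label{nev}
g(z)=\text{const}-\alpha z+\sum_j\Big(\frac1{z-z_j}+\frac{z_j}{1+z_j^2}\Big),\qquad\alpha\ge0 .
\end{equation}
By Lemma \ref{tight}, no eigenvalue escapes to $+\infty$. Hence, if the states converge in law, $(\lambda_j-\lambda_+)_j$ converges jointly with them to the decreasing list of the poles $z_j$, continued by $-\infty$. It is thus enough to study states.

\subsection{SI-3: Exchanging small velocities}

After a rotation and a translation, the model is given in terms of its velocities by
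\begin{equation}\label{param}
A=\diag(-\tau/w_i),\qquad\gamma_*=|w|_1/\tau,\qquad\eta_a^{-1}=\gamma_*+1/v_a,\qquad\lambda_+=\sigma^2\gamma_*+|v|_1 .
\end{equation}
We use these formulas to define a matrix and its state for any lists $v,w$, any $\tau\ge1/2$ and any $\sigma^2\le\tau$. They agree with the definitions of the main text when $\tau=|w|_2^2=\sigma^2+|v|_2^2$.

Let $g$ be such a state, with poles $z_j$. Put
\[
s(z)=g(z)+\sum_j\frac{\chi_j-1}{z-z_j},\qquad S(z)=b\,s(z)+\sqrt{bb'}\,\zeta-b'z .
\]
Here the $\chi_j$ are squared moduli of independent standard Gaussians over the ground field, and $\zeta$ is an independent real Gaussian of variance $2/\beta$. Consider the step
\begin{equation}\label{step}
g(z)\longmapsto g^\epsilon(z)=g(z+b\epsilon)-b'\epsilon-\frac{\epsilon S'(z+b\epsilon)}{1-\epsilon S(z+b\epsilon)} .
\end{equation}
Appending an entry $\epsilon$ to $v$ multiplies the characteristic polynomial by a constant times $1-\epsilon s$, and moves $\lambda_+$ by $\epsilon$. This is the step \eqref{step} with $(b,b')=(1,0)$. When $v$ is empty, appending an entry $\epsilon$ to $w$ adds a row and a column to $A+\sigma W$. By the Schur complement formula, the characteristic polynomial is multiplied by $\tau/\epsilon+z-\sigma\zeta-\sigma^2s$. Also $\gamma_*$ moves by $\epsilon/\tau$ and $\lambda_+$ by $\epsilon\sigma^2/\tau$. This is the step \eqref{step} with $(b,b')=(\sigma^2/\tau,1/\tau)$. In both cases $b\le1$ and $b'\le2$, and the entries can be appended in any order.

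A \emph{test function} is a function $f(g)=\phi(g(\ii),g'(\ii),\dots,g^{(l)}(\ii))$, where $\phi$ is smooth and vanishes for large $|g(\ii)|$. By the Stone--Weierstrass theorem, test functions are dense in $C_0(\cP)$. The next two lemmas are stated for $v$. They also hold for $w$ when $v$ is empty, with the same proofs.

\begin{lemma}\label{exchange}
Replace a group of entries of $v$ by another group, both with entries at most $1$. Let $p_2,p_3$ and $p_2',p_3'$ be their sums of squares and of cubes. For a test function $f$, the value of $\E f(g)$ changes by at most
\[
C_f\big(|p_2-p_2'|+|p_3-p_3'|+p_2^2+p_2'^2\big).
\]
The constant does not depend on the rest of the model.
\end{lemma}

\begin{proof}
We first show that, uniformly in the state $g$ and in $0<\epsilon\le1$,
\begin{equation}\label{expand}
\E[f(g^\epsilon)\mid g]=f(g)+\epsilon^2L_2f(g)+\epsilon^3L_3f(g)+O_f(\epsilon^4).
\end{equation}
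Here $L_2f$ and $L_3f$ are linear combinations of finitely many test functions determined by $f$, with bounded coefficients that depend on $b,b'$.

Since $S\in\cP$, we have $|S'|\le|\im S|/\im z$. So the last term of Eq.~\eqref{step} is at most $1/\im z$ in modulus. Therefore $f(g^\epsilon)$ and $f(g)$ vanish unless $|g(\ii)|\le C_f$, which we now assume. Then $\sum_j|\ii-z_j|^{-2}\le C_f$. Hence the supremum of $|S|$ over a fixed neighbourhood of the segment $[\ii,\ii+1]$ has all its moments bounded. It exceeds $1/(2\epsilon)$ with probability $O_f(\epsilon^8)$, and this event can be neglected.

On the complement, expand $f(g^\epsilon)$ to third order in $\epsilon$. The remainder has expectation $O_f(\epsilon^4)$. The first-order term has mean zero, because $\E S'=bg'-b'$. The other coefficients are derivatives of $\phi$ times polynomials in $g^{(l)}(\ii)$, $S^{(l)}(\ii)$ and their conjugates. The joint cumulants of order at least two of the $s^{(l)}(\ii)$ and their conjugates are fixed multiples of the sums $\sum_j(\ii-z_j)^{-m}(-\ii-z_j)^{-m'}$ with $m+m'\ge2$. By partial fractions, these sums are fixed linear combinations of the $g^{(l)}(\ii)$ and their conjugates. This proves Eq.~\eqref{expand}.

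Let $g_0$ be the state without the group, and append the entries of the group one at a time. By Eq.~\eqref{expand} applied to $L_2f$ and $L_3f$, the expectations of these two functions move by $O_f(p_2)$ in total. Hence
\[
\E f(g)=\E f(g_0)+p_2\,\E L_2f(g_0)+p_3\,\E L_3f(g_0)+O_f(p_2^2).
\]
The same formula holds for the other group, with the same $g_0$.
\end{proof}

The sum of squares of all the small velocities can be very large, so they must be exchanged a few at a time. For $0<\mu\le1$, let $v^{[\mu]}$ be the list obtained by keeping the entries larger than $\mu$, and replacing the others by $\lfloor\mu^{-3}\sum_{v_a\le\mu}v_a^3\rfloor$ copies of $\mu$.

\begin{lemma}\label{normal}
Let $|v|_3\le1$. Then $h=|v|_2^2-|v^{[\mu]}|_2^2\ge0$. Replace $v$ by $v^{[\mu]}$ together with a \emph{reservoir} of $n$ entries equal to $\sqrt{h/n}$ (none if $h=0$). Then $\E f(g)$ changes by at most $C_f\mu+o(1)$ as $n\to\infty$.
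\end{lemma}

\begin{proof}
Call the cube of an entry its \emph{content}. A move at level $\kappa$ replaces two contents $y,y'<\kappa$ by $\min(y+y',\kappa)$ and $(y+y'-\kappa)_+$, and discards zeros. It preserves the sum of cubes. By concavity of $y^{2/3}$, it does not increase the sum of squares.

Let $\kappa$ run upwards through the values $2^{-j}\mu^3$, $j\ge0$, starting below the smallest content. At each level, perform moves until at most one content is smaller than $\kappa$. When level $\kappa$ starts, all contents but one are at least $\kappa/2$. So it needs at most $2/\kappa$ moves. After the last level, delete the remaining content smaller than $\mu^3$, if there is one. The result is $v^{[\mu]}$, and so $h\ge0$.

At each of these finitely many operations, append as many reservoir entries as are needed to restore the sum of squares, up to rounding. The rounding errors and the content of the reservoir tend to $0$ as $n\to\infty$. By Lemma \ref{exchange}, a move then costs $C_f\kappa^{4/3}+o(1)$, and the deletion costs $C_f\mu^3+o(1)$. The total is at most $C_f\sum_\kappa\kappa^{1/3}+o(1)\le C_f\mu+o(1)$.
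\end{proof}

A reservoir of jumps has $\eta=\epsilon-\gamma_*\epsilon^2+O(\epsilon^3)$, where $\epsilon=\sqrt{h/n}$. By the central limit theorem, its contribution to $M-\lambda_+$ converges in law to $\sqrt h\,W'-h\gamma_*$, with $W'$ an independent copy of $W$. So in the limit it replaces $\sigma^2$ by $\sigma^2+h$, and $\tau$ is unchanged.

\subsection{SI-4: The finite ensembles and the limit laws}

A reservoir in $w$ produces the ensembles \eqref{pencil}.

\begin{lemma}\label{schur}
Let $(v,w,\tau)$ be as in Eq.~\eqref{pencil}, with $\tau<\infty$. Take $\sigma^2=d_v\tau$, and complete $w$ by $n$ entries equal to $\sqrt{d_w\tau/n}$. As $n\to\infty$, the state converges in law to
\begin{equation}\label{reduced}
g_{v,w,\tau}(z)=\partial_z\log\det\cH(z)-\big(d_w(z+|v|_1)+|w|_1\big)/\vartheta .
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the matrix with columns $x_a$. Up to a constant, $\det(\lambda_++z-M)$ is the determinant of
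\begin{equation}\label{linear}
\begin{pmatrix}\lambda_++z-A-\sigma W&-X\\-X^*&\diag(\gamma_*+1/v_a)\end{pmatrix}.
\end{equation}
Put $y=z+|v|_1+d_v|w|_1$ and $e=d_w/\vartheta$, and note that $\vartheta=\tau(1-d_vd_w)$.

Suppose that $d_w>0$, and let $d=\sqrt{\tau/d_w}$, which exceeds $\sigma$. The block of \eqref{linear} indexed by the reservoir is $\sqrt n(d+\sigma^2/d)+y-\sigma W_n$. Call its inverse $R$. The point $d+\sigma^2/d$ lies outside the support of the semicircle law of variance $\sigma^2$. The Stieltjes transform of that law takes the value $1/d$ there, with derivative $-1/(d^2-\sigma^2)=-e$. Recall that $\|W_n\|/\sqrt n\to2$, and that analytic linear statistics of $W_n/\sqrt n$ differ from their semicircle values by $O(1)$ in probability \cite{BaiYao}. Hence, in probability and locally uniformly in $z$,
\[
\tr R=\sqrt n/d-ey+o(1),\qquad\tr R^2\to e,\qquad\|R\|=O(n^{-1/2}).
\]
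Moreover $\gamma_*=\sqrt n/d+|w|_1/\tau$. So $\tr R-\gamma_*$ converges to the last term of Eq.~\eqref{reduced}.

If $Y$ is a standard Gaussian matrix with $n$ rows and a fixed number of columns, independent of $R$, then $Y^*RY-(\tr R)I$ converges in law to $\sqrt e$ times a GOE or GUE matrix that does not depend on $z$. Therefore the Schur complement of the reservoir block converges in law to
\[
\begin{pmatrix}\tau/w+(1+\sigma^2e)y-\sigma\sqrt{1+\sigma^2e}\,W_{11}&-\sqrt{1+\sigma^2e}\,W_{12}\\
-\sqrt{1+\sigma^2e}\,W_{21}&1/v+|w|_1/\tau+ey-\sqrt e\,W_{22}\end{pmatrix},
\]
where $\tau/w$ and $1/v$ are diagonal matrices. If $d_w=0$, there is no reservoir and this is the matrix \eqref{linear} itself. We have $1+\sigma^2e=\tau/\vartheta$. Dividing the first block row and column by $\sqrt\tau$, and multiplying the whole matrix by $\vartheta$, gives $\cH(z)$.
\end{proof}

Write $\mathcal R(v,w,\tau)=\E f(g_{v,w,\tau})$. For lists of fixed lengths this is continuous in the parameters, including at $\tau=\infty$. The formulas also show that
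\begin{equation}\label{merge}
\mathcal R(v,w,\infty)=\mathcal R(v\cup w,\emptyset,\tau)\qquad\text{for every }\tau\ge|v|_2^2+|w|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}(i) and (ii)]
By Lemma \ref{tight}, we may pass to a subsequence along which the states converge in law to some $\bar g$, and $|v|_3$ converges. We must show that $\E f(\bar g)$ depends only on the limit triple. For $\mu$ outside a countable set, the lists $v^{[\mu]}$ and $w^{[\mu]}$ have eventually constant lengths and converge to finite lists $\bar v_\mu$ and $\bar w_\mu$. Fix such a $\mu<1/2$.

\emph{The jumps.} By Lemma \ref{normal} and the remark after it, we can replace $v$ by $v^{[\mu]}$ at a cost $C_f\mu$, keeping $w$ and $\tau$. The new matrix is $A+\sigma W$ plus a bounded number of jumps, and has $1/2\le\Delta\le1$.

\emph{The initial matrix.} Remove these jumps, and apply Lemma \ref{normal} to $w$. Use any threshold $\mu'$ that tends to $0$ along the sequence, and sufficiently fine reservoirs. We obtain two sequences of states on which the expectations of every test function are asymptotically equal. The first is tight in $\cP^\circ$ by Lemma \ref{tight}. Hence, along subsequences, both converge to the same law on $\cP^\circ$.

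This property survives when a jump is put back. To see it, suppose that deterministic states converge to $g\in\cP^\circ$. The $s^{(l)}(\ii)$ have uniformly exponential tails. By the proof of Lemma \ref{exchange}, their joint moments converge to limits determined by $g$. So $s$ converges to a law determined by $g$. The Laplace transform of $\sum_j\chi_j|\ii-z_j|^{-2}$ gives $\PP(|\im s(\ii)|\le\delta|\im g(\ii)|)\le C\sqrt\delta$. The limit of $s$ therefore lies in $\cP^\circ$, where the step \eqref{step} is continuous. So the two sequences again have a common limit law. It is carried by $\cP^\circ$, by Lemma \ref{tight} applied to the first sequence.

We put all the jumps back in this way, and then apply Lemma \ref{schur} and the continuity of $\mathcal R$. Since $\mu'$ could tend to $0$ arbitrarily slowly,
\begin{equation}\label{double}
\limsup_{\mu'\to0}\big|\E f(\bar g)-\mathcal R(\bar v_\mu,\bar w_{\mu'},\bar\tau)\big|\le C_f\mu .
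\end{equation}

\emph{Identification.} If $\bar\tau<\infty$, the entries below any $\delta$ have total content at most $2\tau\delta$. So $v$ and $w$ converge in $\ell^3$, and $\bar v_\mu=\bar v^{[\mu]}$, $\bar w_{\mu'}=\bar w^{[\mu']}$. Then Eq.~\eqref{double} determines $\E f(\bar g)$ from the triple.

If $\bar\tau=\infty$, use Eq.~\eqref{merge} to turn all entries into jumps. For $\mu'\le\mu$, the merged list has total content between $1-2\mu^3$ and $1$, and its entries above $\mu$ are those of $\theta$. Lemmas \ref{exchange} and \ref{normal} apply to $\mathcal R(\cdot,\emptyset,\tau)$, through Lemma \ref{schur}. They give
\[
|\E f(\bar g)-\mathcal R(\theta_\mu,\emptyset,\infty)|\le C_f\mu ,
\]
where $\theta_\mu$ consists of the entries of $\theta$ above $\mu$ and of $\lfloor\mu^{-3}(1-\sum_{\theta_j>\mu}\theta_j^3)\rfloor$ copies of $\mu$. Indeed, Lemma \ref{normal} produces this list with at most two copies of $\mu$ missing, and each copy costs $C_f\mu^3$. So $\E f(\bar g)$ depends only on $\theta$.

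By Lemma \ref{schur}, each finite ensemble is a limit of matrices \eqref{model} whose triples converge to its own. A diagonal argument gives the rest of (i).

The conditions in (ii) are necessary, by Fatou's lemma and the $\ell^3$ convergence just noted. Conversely, a triple with $\bar\tau<\infty$ is the limit of its rescaled truncations. For $\bar\tau=\infty$, truncate the lists, append many equal entries that carry the missing content, and take $\tau$ large. Lemma \ref{schur} then provides the matrices.
\end{proof}

\subsection{SI-5: The right tail}

Measure the eigenvalues from $\lambda_+$, with $\Delta=1$. Suppose that $\bar v_1>0$. Let $z_j^-$ and $g^-$ be the eigenvalues and the state of $M$ without its largest jump, with $\lambda_+$ and $\gamma_*$ unchanged. For real $x>z_1^-$, the rank-one determinant formula shows that
\begin{equation}\label{expel}
\lambda_1-\lambda_+>x\quad\Longleftrightarrow\quad g^-(x)+\sum_j\frac{\chi_j-1}{x-z_j^-}>\frac1{v_1},
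\end{equation}
where the $\chi_j$ are as in SI-3 and are independent of $g^-$.

\begin{proof}[Proof of the variance bound in Theorem \ref{thm1}, and of Theorem \ref{thm2}(iii)]
The top point $Z$ of any limit is finite, by Lemma \ref{tight}. We claim that it is not constant. If $\theta=0$, it has the Tracy--Widom law. If $\bar v=0$ and $\bar w\ne0$, the limit is also $\cZ(\bar w,0,\infty)$. For $\bar\tau=\infty$ this is part (i), and for $\bar\tau<\infty$ it holds because Eq.~\eqref{pencil} with $v$ empty reduces to Eq.~\eqref{merged}. So we may assume $\bar v_1>0$.

Fix a large $x$. By Lemma \ref{t%
ight}, there is an $R$ such that, with probability at least $1/2$,
\[
z_1^-\le x-1,\qquad|g^-(x)|\le R,\qquad\sum_j(x-z_j^-)^{-2}\ge1/R .
\]
A sum $\sum_jc_j(\chi_j-1)$ with $c_j\ge0$ and $\sum c_j^2=1$ exceeds any given level with a probability bounded below uniformly in $(c_j)$. This follows from the Berry--Esseen theorem if $\max c_j$ is small. Otherwise, take the corresponding $\chi_j$ large and apply Chebyshev's inequality to the other terms. By Eq.~\eqref{expel}, $\PP(Z\ge x)>0$ for all $x$, which proves the claim.

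If $\Var\lambda_1/\Delta^2$ tended to $0$ along some sequence, a subsequence with convergent triples would have a constant $Z$. This proves the variance bound. Part (iii) follows from (i), the claim and the convergence of types theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Under condition \eqref{lindeberg}, the inequality $1\le2\tau\max(v_1,w_1)$ forces $\tau\to\infty$, and $\theta=0$. By Theorem \ref{thm2}(i), the limit is that of the spectrum of $n^{1/6}(W_n-2\sqrt n)$, which is the Airy$_\beta$ process.

For the converse we use two known properties of this process, from \cite{RRV} and \cite{Virag} respectively:
\begin{equation}\label{airy}
\PP(z_1\ge x)=e^{-\frac23\beta x^{3/2}(1+o(1))},\qquad z_j\sim-(3\pi j/2)^{2/3}\quad\text{almost surely}.
\end{equation}
Suppose that a subsequence has a limit triple with $\theta\ne0$, and that its limit is Airy$_\beta$. Put $\bar d_w=1-|\bar w|_2^2/\bar\tau$ when $\bar\tau<\infty$.

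\emph{First case.} Suppose that $\bar\tau=\infty$, $|\theta|_3=1$ and $\theta\in\ell^2$; or that $\bar\tau<\infty$, and $\bar d_w>0$ or $\bar v=0$. The triple is then the limit of its rescaled truncations. Along them $\vartheta$ is bounded, and $d_w$ is bounded below unless the second block is absent. Dividing the second block row and column of $\cH$ by $\sqrt{d_w}$, we see that $\cZ$ is the spectrum of a self-adjoint matrix with independent Gaussian entries of bounded variances. By Gaussian concentration, $Z$ has a sub-Gaussian tail. This contradicts Eq.~\eqref{airy}.

\emph{Second case.} In all the remaining situations we may assume $\bar v_1>0$, because for $\bar\tau=\infty$ we can change to a sequence with $\bar v=\theta$. We show that the coefficient $\alpha$ of $\bar g$ in Eq.~\eqref{nev} vanishes. It is at most $-\bar g'(x)$ for every $x>Z$. So by Eq.~\eqref{good}, it is enough to show that the lower limit of $t$ along the sequence tends to infinity with $\ell$.

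If $\bar\tau<\infty$, then $\bar d_w=0$, so $w$ converges in $\ell^2$. The limit of $q$ then tends to $0$ as $\ell\to\infty$, and we use the first bound in Eq.~\eqref{tlower}. If $\bar\tau=\infty$, then $\ell'\to\ell$ by Eq.~\eqref{ellprime}, and the second bound gives
\[
\liminf t\ge\ell\,(1-|\theta|_3^3)+\sum_j\frac{\ell\theta_j^3}{1+\ell\theta_j}.
\]
This diverges with $\ell$, since $|\theta|_3<1$ or $\theta\notin\ell^2$.

Thus $\alpha=0$. By Eq.~\eqref{airy}, almost surely $-\bar g'(x)=\sum_j(x-z_j)^{-2}\sim1/(2\sqrt x)$, and so $\bar g(x)\sim-\sqrt x$. Fix a small $\delta>0$ and then a large $x$. The $z_j^-$ interlace with the eigenvalues of $M$. Hence, far enough along the sequence and with probability at least $1/2$,
\[
|z_1^-|\le\delta x,\qquad g^-(x)\ge-(1+\delta)\sqrt x,\qquad\sum_j(x-z_j^-)^{-2}\le1 .
\]
Given this event, the terms $j\ge2$ in Eq.~\eqref{expel} add up to at least $-2$ with probability at least $1/2$. It then suffices that $\chi_1>(1+3\delta)x^{3/2}$. Therefore
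\[
\PP(Z\ge x)\ge\tfrac14\,\PP\big(\chi_1>(1+3\delta)x^{3/2}\big)=e^{-\frac12\beta(1+3\delta)x^{3/2}(1+o(1))}.
\]
For $\delta<1/9$ this contradicts Eq.~\eqref{airy}.
\end{proof}

\subsection{SI-6: Spherical vectors}

Let the $x_a$ be uniform on the sphere of radius $\sqrt N$. SI-1 and SI-2 apply as they stand. Suppose that $\Delta=1$ and that the triples converge, with $\tau\to\infty$. The Cauchy--Schwarz and H\"older inequalities, applied to $w$, give
\begin{equation}\label{sphere}
\gamma_*^2/N\le1/\tau,\qquad\tau^3\le N .
\end{equation}

In the step \eqref{step} for a jump we now have $s=g+x^*(G-N^{-1}\tr G)x$, where $G$ is the resolvent and $\tr G=g+\gamma_*$. The norm and the direction of a Gaussian vector are independent. So the joint moments of order $m$ of these quadratic forms are the Gaussian ones, times a factor in $(0,1]$ that depends only on $m$, $N$ and $\beta$. They are therefore polynomials in the $g^{(l)}(\ii)$ and their conjugates. Their coefficients depend on $N$ and $\gamma_*$, and are bounded by Eq.~\eqref{sphere}. Hence Lemmas \ref{exchange} and \ref{normal} hold for spherical jumps.

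The reservoir of jumps now converges to $c_N\sqrt h\,(W'-N^{-1}\tr W')-h\gamma_*$, where $c_N^2=N/(N+2/\beta)$ and $h\le\tau$. Restoring the trace shifts the spectrum by $O(\sqrt{\tau/N})$ in probability. Restoring the missing variance $O(\tau/N)$ costs $O_f(\tau/N)$ by Lemma \ref{exchange}, after a shift of order $\gamma_*\tau/N$. All these errors tend to $0$ by Eq.~\eqref{sphere}.

A bounded number of spherical jumps remains. Write each vector as $\sqrt N\,x/|x|$ with $x$ Gaussian. The spherical and Gaussian versions of $s$ differ by $(N/|x|^2-1)(s+\gamma_*)$, which tends to $0$ in probability by Eq.~\eqref{sphere}. Putting these jumps back as in SI-4, we find that the values of $\E f(g)$ for the spherical and Gaussian models differ asymptotically by at most $C_f\mu$. Letting $\mu\to0$ shows that the two limits agree.

\end{document}
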